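\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\title{Weighted $L^2$ contraction and boundary instabilities\\
in reaction-diffusion PDE's with anisotropic diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Reaction-diffusion systems
\begin{equation}\label{pde}
\frac{\partial u_i}{\partial t}=F_i(u,t)+\nabla\cdot(D_i\nabla u_i),\qquad i=1,\dots,n,
\end{equation}
in which each species has its own constant diffusion tensor $D_i$, describe pattern formation in oriented media. A basic question is whether contraction of the kinetics $\dot x=F(x,t)$ passes to (\ref{pde}). For isotropic diffusion, $D_i=d_iI$, with no-flux boundary conditions, Aminzare \cite{Aminzare} proved that it does when the weighted logarithmic norm $\mu_{2,P}(J_F)$ is uniformly negative and $P^2D+DP^2>0$, where $D=\diag(d_1,\dots,d_n)$. The gain over \cite{AS} is that the weight $P$ need not be diagonal. A similar matrix inequality appears in Arcak's criterion for spatial uniformity \cite{Arcak}, and sufficient conditions for more general diffusion operators are given in \cite{ASAS}.

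A solution of (\ref{pde}) that varies only along a unit vector $\xi$ sees the diffusion matrix $D(\xi)=\diag(\xi^TD_1\xi,\dots,\xi^TD_n\xi)$. The hypothesis of \cite{Aminzare} therefore has the natural extension
\begin{equation}\label{dir}
P^2D(\xi)+D(\xi)P^2>0\qquad\text{for all }\xi\neq0.
\end{equation}
With Dirichlet conditions, (\ref{dir}) suffices for every weight. This paper shows that with no-flux conditions, in space dimension $m\ge2$, it suffices \emph{exactly} for the weights with at most one nonzero off-diagonal entry in each row. In particular it always suffices for two species, but not for three.

For every other weight we construct one linear contracting reaction, and tensors arbitrarily close to isotropic that satisfy (\ref{dir}), such that every large dilate $R\Omega$ of every smooth bounded domain carries at least $c_\Omega R^{m-1}$ growing modes (Theorem \ref{main}). The order $R^{m-1}$ is the largest that these hypotheses allow, and the growing modes are confined to a boundary layer (Theorem \ref{upper}). We then ask by what factor (\ref{dir}) must be strengthened to restore contraction on all domains. If $P^2$ links each species to at most $k\ge2$ others, the factor $2\sqrt k$ suffices, and no factor below $\sqrt k$ does (Theorem \ref{margin}). Finally, for open chains of ODE's with hops of length up to three, the analogue of (\ref{dir}) suffices only for diagonal weights (Theorem \ref{chain}).

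Condition (\ref{dir}) is a Legendre--Hadamard condition. It is classical that such conditions need not control an energy at a free boundary \cite{BM}, and the instability found here resembles surface buckling \cite{Biot} and surface superconductivity \cite{SdG}. It is also known that imposing different types of boundary condition on different species changes Turing's analysis \cite{DMO}. Here all coefficients are constant and every species obeys the no-flux condition. Failure of an energy estimate would show only transient growth. The work lies in producing exponentially growing solutions, and in doing so for every weight outside the class above.

\section{Main Result}

We consider (\ref{pde}) with the no-flux boundary condition
\begin{equation}\label{bc}
(D_i\nabla u_i)\cdot\mathbf n=0\quad\text{on }\partial\Omega,\qquad i=1,\dots,n.
\end{equation}

\begin{assumption}
Throughout this section:
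\begin{itemize}
\item $\Omega\subset\R^m$, $m\geq2$, is a smooth bounded domain, with points $\omega$ and outward normal $\mathbf n$.
\item $F\colon\R^n\times[0,\infty)\to\R^n$ and its Jacobian $J_F$ in the first variable are continuous, and $\|J_F\|\le L$.
\item $D_1,\dots,D_n$ are constant, symmetric, positive definite $m\times m$ matrices.
\item $P$ is a symmetric, positive definite $n\times n$ matrix, and $Q=(q_{ij})=P^2$.
\end{itemize}
\end{assumption}

Solutions are classical. We write $\cL_i$ for the nonnegative self-adjoint operator $-\nabla\cdot(D_i\nabla)$ on $L^2(\Omega)$ with condition (\ref{bc}), and $\cL=\diag(\cL_1,\dots,\cL_n)$. Each $\cL_i$ has form domain $H^1(\Omega)$ and compact resolvent. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
The weighted norm is $\|w\|_{2,P}=\|Pw\|_{L^2}$. The logarithmic norm $\mu_{2,P}(A)$ is the least $\mu$ with $QA+A^TQ\le2\mu Q$. The \emph{contraction estimate} is the statement that any two solutions satisfy
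\begin{equation}\label{est}
\|u(t)-v(t)\|_{2,P}\le e^{\mu t}\|u(0)-v(0)\|_{2,P},\qquad \mu:=\sup_{x,t}\mu_{2,P}(J_F(x,t)).
\end{equation}
The \emph{graph of $Q$} joins $i\ne j$ when $q_{ij}\neq0$.
\end{definition}

In this notation, \cite{Aminzare} proves that (\ref{dir}) implies (\ref{est}) when every $D_i$ is a multiple of the identity. The first lemma records what the same standard energy argument gives in general.

\begin{lemma}\label{energy}
\begin{enumerate}
\item If (\ref{dir}) holds, then so does (\ref{est}) for the boundary condition $u|_{\partial\Omega}=0$.
\item For the boundary condition (\ref{bc}) on a given $\Omega$, (\ref{est}) holds for every $F$ if and only if
\begin{equation}\label{block}
\sum_{i,j}q_{ij}\,\xi_i^TD_j\xi_j\ge0\qquad\text{for all vectors }\xi_1,\dots,\xi_n\in\R^m.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=u-v$. Under either boundary condition, integration by parts and the identity $F(u,t)-F(v,t)=\int_0^1J_F(v+sw,t)\,w\,ds$ give
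\[
\frac12\frac{d}{dt}\|w\|_{2,P}^2\le\mu\|w\|_{2,P}^2-B(w),\qquad B(w):=\sum_{i,j}q_{ij}\int_\Omega\nabla w_i^TD_j\nabla w_j,
\]
with equality if $F=0$. For $w\in H^1_0$, extend by zero and use Plancherel's theorem. Under (\ref{dir}),
\begin{equation}\label{planch}
B(w)=\frac12\int_{\R^m}\hat w^*\big(QD(\xi)+D(\xi)Q\big)\hat w\,d\xi\ge0\qquad(w\in H_0^1).
\end{equation}
This proves 1. Condition (\ref{block}) gives $B\ge0$ on $H^1$, and hence (\ref{est}). Conversely, (\ref{est}) for $F=0$ gives $B(w)\ge0$ whenever each $w_i$ is a finite sum of eigenfunctions of $\cL_i$. Such $w$ are dense in $H^1$, and the choice $w_i=\xi_i\cdot\omega$ yields (\ref{block}).
\end{proof}

Three more lemmas are needed for the main theorem. For $d,y\in\R^n$, let
\[
M(d)=Q\diag(d)+\diag(d)Q,\qquad \nu_i(y)=y_i(Qy)_i,
\]
so that $y^TM(d)y=2\,\nu(y)\cdot d$.

\begin{definition}
A pair $(d,x)$ is \emph{critical} if all $d_i>0$, the matrix $M(d)$ is positive semidefinite, $M(d)x=0$, and $x^TQx=1$.
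\end{definition}

For a critical pair we abbreviate $\nu_i=\nu_i(x)$. Then
\begin{equation}\label{sums}
\sum_i\nu_i=1,\qquad\sum_i\nu_id_i=0.
\end{equation}

\begin{lemma}\label{cone}
Suppose the graph of $Q$ is connected. If $n\ge2$, there is a critical pair. If $n\ge3$, there is one such that
\begin{enumerate}
\item $\nu(y)$ is a multiple of $\nu(x)$ for every $y\in\ker M(d)$;
\item at least two of the $\nu_i$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
The closed convex cone $\cC=\{d\in\R^n: M(d)\ge0\}$ has $(1,\dots,1)$ in its interior. The entries of $M(d)$ are $q_{ij}(d_i+d_j)$. So $d\in\cC$ implies $d_i\ge0$, and $d_i=0$ forces $d_j=0$ at all neighbors of $i$. Hence nonzero elements of $\cC$ have positive entries. At a boundary point $d$ the matrix $M(d)$ is singular, and each nonzero $y\in\ker M(d)$ gives a nonzero inner normal $\nu(y)$. For $n\ge2$ there are nonzero boundary points, and thus critical pairs.

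Let $n\geq3$. Call a boundary point \emph{regular} if it has only one supporting hyperplane. Regular points are nonzero and have property 1. We claim that the normal at some regular point has at least three nonzero entries.

Suppose not. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{Rock}. Group these half-spaces by the pair of coordinates that they involve. Closed convex cones in the plane are polyhedral, so $\cC$ is polyhedral. Take $d$ in the relative interior of a facet, and $0\ne x\in\ker M(d)$. This $d$ is regular, so we may assume that $\nu_i(x)=0$ for $i>2$.

For $i>2$ and small $t$, the point $d+te_i$ lies in the facet. Thus $M(d+te_i)\ge0$ and $x^TM(d+te_i)x=0$, which gives
\[
0=M(e_i)x=x_iQe_i+(Qx)_ie_i.
\]
Since $i$ has a neighbor, $Qe_i$ and $e_i$ are independent. Hence $x$ and $Qx$ lie in $\Pi=\operatorname{span}(e_1,e_2)$. So do $z=\diag(d)x$ and $Qz=-\diag(d)Qx$. The nonzero vectors $x,z$ satisfy $x^TQz=0$, so they span $\Pi$. Therefore $Q\Pi\subset\Pi$, contradicting connectedness. This proves the claim.

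Two of the three nonzero entries have the same sign. If they are positive, we are done. Otherwise replace $d$ by $d'=(1/d_1,\dots,1/d_n)$.\footnote{Closure of such cones under inversion is well known; see \cite{CL}.} With $\Lambda=\diag(d)$, we have $M(d')=\Lambda^{-1}M(d)\Lambda^{-1}\geq0$, with kernel $\Lambda\ker M(d)$. For $y\in\ker M(d)$, the identity $Q\Lambda y=-\Lambda Qy$ gives $\nu_i(\Lambda y)=-d_i^2\nu_i(y)$. Thus property 1 is kept and all signs are reversed.
\end{proof}

Given a critical pair, define the reaction matrix
\begin{equation}\label{A0}
A_0=\diag(d)-K(I-xx^TQ).
\end{equation}
Then $QA_0+A_0^TQ=M(d)-2K(Q-Qxx^TQ)$. The matrix $Q-Qxx^TQ$ is positive semidefinite with kernel $\R x$, and $M(d)x=0$. So all large $K$ satisfy
\begin{equation}\label{Klarge}
K>\max_id_i,\qquad\mu_{2,P}(A_0)\le0.
\end{equation}
Fix such a $K$. For $\sigma\ge0$, define the compact self-adjoint operator
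\[
T(\sigma)=K\sum_i\nu_i\,(K-d_i+\sigma+\cL_i)^{-1}\quad\text{on }L^2(\Omega).
\]
For an open set $U\subset\R^m$ and scalar functions $\phi,z$, put
\[
I_i(U,\phi,z)=\int_U\Big(2K\phi z-(K-d_i+\sigma)z^2-\nabla z^TD_i\nabla z\Big),\qquad N_i(U,\phi)=\max_{z\in H^1(U)}I_i(U,\phi,z).
\]
Completing the square shows that
\begin{equation}\label{var}
\sum_i\nu_iN_i(\Omega,\phi)=K\,(\phi,T(\sigma)\phi).
\end{equation}
Although $A_0-\cL$ is not self-adjoint, this identity lets us detect instability with local test functions.

\begin{lemma}\label{transfer}
Let $U$ be an open half-space or box, and let $\sigma\ge0$. Suppose that some $\phi\in C_c^\infty(\R^m)$ satisfies
\begin{equation}\label{test}
\sum_i\nu_iN_i(U,\phi)>K\int_U\phi^2.
\end{equation}
Then every sufficiently large $r$ has the following property. Write $B_r=\{|\omega|<r\}$. Let $\Omega$ be any smooth bounded domain, and let $p_1,\dots,p_j$ be points at mutual distances at least $2r$. Suppose each set $U_l=(\Omega-p_l)\cap B_r$ differs from $U\cap B_r$ only within distance $1/r$ of $\partial U$. Then
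\begin{enumerate}
\item $(\Phi,T(\sigma)\Phi)>\|\Phi\|^2$ for all nonzero $\Phi$ in a $j$-dimensional subspace of $C^\infty(\bar\Omega)$;
\item $A_0-\cL$ has $j$ linearly independent eigenfunctions with real eigenvalues greater than $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}\footnote{The tools are Dirichlet--Neumann bracketing and the Birman--Schwinger principle.}
Restrictions of functions in $C_c^\infty(\R^m)$ are dense in $H^1(U)$. So there are $z_i\in C_c^\infty(\R^m)$ such that
\[
\Psi(U'):=\sum_{\nu_i>0}\nu_iI_i(U',\phi,z_i)+\sum_{\nu_i<0}\nu_iN_i(U',\phi)-K\int_{U'}\phi^2
\]
is positive at $U'=U$.

Consider any sequence $r\to\infty$ and open sets $U^r\subset B_r$ that differ from $U\cap B_r$ only within distance $1/r$ of $\partial U$. The integrals of fixed functions in $\Psi(U^r)$ converge to those over $U$. The maximizers $z^r$ for $N_i(U^r,\phi)$ are bounded in $H^1(U^r)$, because $I_i(U^r,\phi,z^r)\ge0$. Any subsequence therefore has a further subsequence that converges, weakly in $H^1$ on relatively compact open subsets of $U$, to some $z\in H^1(U)$.

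Outside a large compact subset of $U$, the set $U^r\cap\operatorname{supp}\phi$ has small measure for large $r$. Hence $\int_{U^r}\phi z^r\to\int_U\phi z$. Weak lower semicontinuity of the quadratic terms now gives $\limsup N_i(U^r,\phi)\le N_i(U,\phi)$. Thus $\liminf\Psi(U^r)\ge\Psi(U)>0$.

Consequently, for large $r$, all sets $U_l$ as in the statement have $\Psi(U_l)>0$. We may also assume that $B_r$ contains the supports of $\phi$ and the $z_i$. Let $\Phi=\sum_l\alpha_l\phi(\cdot-p_l)$. For $\nu_i>0$, testing with $\sum_l\alpha_lz_i(\cdot-p_l)$ gives
\[
N_i(\Omega,\Phi)\ge\sum_l\alpha_l^2I_i(U_l,\phi,z_i).
\]
For $\nu_i<0$, discarding the nonpositive integrand outside the balls gives
\[
N_i(\Omega,\Phi)\le\sum_l\alpha_l^2N_i(U_l,\phi).
\]
By (\ref{var}), $K(\Phi,T(\sigma)\Phi)-K\|\Phi\|^2\ge\sum_l\alpha_l^2\Psi(U_l)$. This proves 1.

The first $j$ max--min values of $T(s)$ are continuous in $s$, exceed $1$ at $s=\sigma$, and tend to $0$ as $s\to\infty$. So each equals $1$ at some $s>\sigma$. If several do so at the same $s$, then $1$ is an eigenvalue of $T(s)$ of at least that multiplicity. If $T(s)\psi=\psi$, set
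\[
w_i=Kx_i(K-d_i+s+\cL_i)^{-1}\psi.
\]
Then $x^TQw=\psi$, and (\ref{A0}) gives $(A_0-\cL)w=sw$. The map $\psi\mapsto w$ is injective, which proves 2.
\end{proof}

\begin{remark}\label{robust}
If (\ref{test}) holds with $\sigma=0$, then for small $\epsilon>0$ it holds for all $\sigma\in[0,2\epsilon]$, whether or not each $D_i$ is replaced by $D_i+\epsilon I$. Indeed, the quadratic part of $I_i$, and hence $N_i$, changes by a factor $1+O(\epsilon)$.
\end{remark}

The next lemma is the source of the instability. It tilts the tensors of species with $\nu_i>0$ so that the effects cancel in the interior but add at the boundary.

\begin{lemma}\label{surface}
Suppose the tensors have the form
\begin{equation}\label{tensors}
D_i=\diag(d_i,\dots,d_i,\gamma_i)+\beta_i(e_1e_m^T+e_me_1^T),
\end{equation}
where $\beta\ne0$, $\sum_i\nu_i\beta_i=0$, and $\beta_i=0$ unless $\nu_i>0$. Then (\ref{test}) holds for $U=\{\omega_m>0\}$, $\sigma=0$, and some $\phi\in C_c^\infty(\R^m)$.
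\end{lemma}

\begin{proof}\footnote{A slowly cut off threshold state with a localized correction is the type of trial function used in \cite{GJ}.}
Fix $\chi\in C_c^\infty(\R^m)$, even in $\omega_m$, with $\chi(0)=1$. Let $\phi(\omega)=\chi(\omega/\ell)\cos\omega_1$, with $\ell$ large. By (\ref{sums}) and the hypothesis, $\sum_i\nu_iD_i$ is a multiple of $e_me_m^T$. Since $\partial_m\phi=O(1/\ell)$,
\begin{equation}\label{bulk}
\sum_i\nu_iI_i(U,\phi,\phi)=\sum_i\nu_i\int_U\Big((K+d_i)\phi^2-\nabla\phi^TD_i\nabla\phi\Big)=K\int_U\phi^2+O(\ell^{m-2}).
\end{equation}
Expanding at $z=\phi$ gives $I_i(U,\phi,\phi+v)=I_i(U,\phi,\phi)+2\rho_i(v)-a_i(v)$, where
\[
a_i(v)=\int_U\Big((K-d_i)v^2+\nabla v^TD_i\nabla v\Big),\qquad \rho_i(v)=\int_U\Big(d_i\phi v-\nabla\phi^TD_i\nabla v\Big).
\]
Therefore
\[
\Gamma_i:=N_i(U,\phi)-I_i(U,\phi,\phi)=\sup_{v\ne0}\frac{\rho_i(v)^2}{a_i(v)}.
\]
We have $\partial_m\phi=0$ on $\partial U$, so integration by parts yields
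\[
\rho_i(v)=\int_Uf_iv+\beta_i\int_{\partial U}v\,\partial_1\phi,\qquad f_i:=d_i\phi+\nabla\cdot(D_i\nabla\phi).
\]
Here $f_i=O(1/\ell)$ uniformly, and its support has volume $O(\ell^m)$.

If $\beta_i=0$, then $0\le\Gamma_i\le\|f_i\|^2/(K-d_i)=O(\ell^{m-2})$. If $\beta_i\ne0$, take $v=e^{-\omega_m}\partial_1\phi$. For large $\ell$,
\[
a_i(v)=O(\ell^{m-1}),\qquad\int_Uf_iv=O(\ell^{m-2}),\qquad\int_{\partial U}(\partial_1\phi)^2\ge c\,\ell^{m-1},
\]
so $\Gamma_i\ge c\,\ell^{m-1}$. These latter indices all have $\nu_i>0$. Together with (\ref{bulk}), this gives
\[
\sum_i\nu_iN_i(U,\phi)-K\int_U\phi^2\ge c\,\ell^{m-1}-C\ell^{m-2}>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $m\geq2$, let $P$ be symmetric and positive definite, and consider the no-flux problem (\ref{pde}), (\ref{bc}).
\begin{enumerate}
\item If each row of $P$ has at most one nonzero off-diagonal entry, then (\ref{dir}) implies the contraction estimate, for every $F$ and $\Omega$.
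\item Otherwise, for every $\delta>0$ there are $\epsilon>0$, a matrix $A$ with $\mu_{2,P}(A)\le-\epsilon$, and tensors $D_i$ that satisfy (\ref{dir}) and each have condition number below $1+\delta$, with the following property. For every smooth bounded $\Omega$ there is $c_\Omega>0$ such that, for all large $R$, the problem on $R\Omega$ with $F(u)=Au$ has at least $c_\Omega R^{m-1}$ linearly independent solutions $e^{st}w(\omega)$ with real $s>\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of $P,Q$ is a polynomial in the other, so they have the same block decompositions. Thus case 1 occurs exactly when all components of the graph of $Q$ have at most two vertices.

In case 1 it is enough to check (\ref{block}) on a component $\{1,2\}$. Two positive definite forms can be diagonalized simultaneously. So there is a basis $b_1,\dots,b_m$ of $\R^m$ that is orthogonal for both $D_1$ and $D_2$. Write $\xi_i=\sum_ly_i^lb_l$. With the matrices restricted to this component,
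\[
\sum_{i,j=1}^2q_{ij}\,\xi_i^TD_j\xi_j=\sum_{l=1}^m(y^l)^TQD(b_l)\,y^l\ge0.
\]
Lemma \ref{energy} proves 1.

In case 2, choose a component with at least three vertices. Give every other species the tensor $I$ and the reaction $-u_i$. We may then assume that the graph is connected and $n\geq3$. Take $(d,x)$ from Lemma \ref{cone}, numbered so that $\nu_1,\nu_2>0$. Let $b=(\nu_2,-\nu_1,0,\dots,0)$, and define the tensors by (\ref{tensors}) with
\[
\gamma_i=d_i+\zeta,\qquad\beta=\eta b,\qquad\zeta,\eta>0.
\]
By property 1 of Lemma \ref{cone}, the form $y^TM(b)y=2\nu(y)\cdot b$ vanishes on $\ker M(d)$. Let $y^\perp$ denote the component of $y$ orthogonal to this kernel. Then
\[
|y^TM(b)y|\le C|y||y^\perp|,\qquad y^TM(d)y\ge c|y^\perp|^2,\qquad 2y^TQy\ge c|y|^2.
\]
For $\xi=(\xi_1,\dots,\xi_m)\in\R^m$ it follows that
\begin{align*}
y^T\big(QD(\xi)+D(\xi)Q\big)y&=|\xi|^2y^TM(d)y+2\eta\,\xi_1\xi_m\,y^TM(b)y+2\zeta\xi_m^2\,y^TQy\\
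&\ge c\,\xi_1^2|y^\perp|^2-2C\eta|\xi_1\xi_m||y||y^\perp|+c\,\zeta\xi_m^2|y|^2.
\end{align*}
This is nonnegative if $C\eta\le c\sqrt\zeta$. Fix such $\zeta,\eta$, small enough that each $D_i$ is positive definite with condition number below $1+\delta$.

Lemma \ref{surface} gives (\ref{test}) on the half-space. Choose $\epsilon\in(0,1)$ small as in Remark \ref{robust}, replace $D_i$ by $D_i+\epsilon I$, and let $A=A_0-\epsilon I$. Then (\ref{dir}) holds strictly, the condition numbers do not increase, and $\mu_{2,P}(A)\le-\epsilon$. Take $r$ from Lemma \ref{transfer} with $\sigma=2\epsilon$. None of these choices involves $\Omega$.

Near a point of $\bar\Omega$ where $\omega_m$ is least, $\Omega$ is the region above the graph of a smooth function whose gradient has norm at most $r^{-2}$. For large $R$, the corresponding part of $\partial(R\Omega)$ contains at least $c_\Omega R^{m-1}$ points $p_l$ whose balls of radius $r$ are disjoint and lie in the dilated chart. In each ball the boundary stays within $1/r$ of the horizontal plane through $p_l$. Lemma \ref{transfer} gives that many independent eigenfunctions of $A-\cL$ with eigenvalues greater than $\epsilon$. They are smooth up to the boundary by elliptic regularity.
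\end{proof}

\begin{corollary}\label{steady}
In case 2 of Theorem \ref{main}, with the same tensors, there is a smooth, autonomous, globally Lipschitz $F$ with $\sup\mu_{2,P}(J_F)<0$ for which the no-flux problem on $R\Omega$ has at least two nonconstant steady states, for every smooth bounded $\Omega$ and all large $R$.
\end{corollary}

\begin{proof}
On the chosen component, let
\[
F(u)=\big(\diag(d)-(K+\epsilon)I\big)u+Kx\tanh(x^TQu).
\]
Then $QJ_F=QA-\theta\,Qxx^TQ$ with $0\le\theta\le K$, so $\mu_{2,P}(J_F)\le-\epsilon$. Put $T=T(\epsilon)$ on $R\Omega$ and $G(s)=\int_0^s\operatorname{artanh}$, a continuous convex function on $[-1,1]$. The functional
\[
\int G(\psi)-\tfrac12(\psi,T\psi)
\]
is weakly lower semicontinuous on the weakly compact set $\{\psi\in L^2:|\psi|\le1\}$, so it has a minimizer $\psi$. Part 1 of Lemma \ref{transfer}, with $\sigma=\epsilon$, and $G(s)=s^2/2+O(s^4)$ show that the minimum is negative. Thus $\psi\ne0$.

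Comparison along segments from $\psi$ shows that $\psi$ also minimizes $\tilde\psi\mapsto\int(G(\tilde\psi)-\tilde\psi\,T\psi)$. Hence $\psi=\tanh(T\psi)$. The functions $u_i=Kx_i(K-d_i+\epsilon+\cL_i)^{-1}\psi$ satisfy $x^TQu=T\psi$. They therefore form a nonzero steady state, which is smooth by elliptic regularity, and so does $-u$. Neither is constant, since the contracting field $F$ vanishes only at $0$.
\end{proof}

\textbf{Example 1.} Let $m=2$, $n=3$, and
\[
Q=\begin{bmatrix}9&-2&-2\\-2&1&0\\-2&0&1\end{bmatrix},\quad
A_0=\begin{bmatrix}-4&1&1\\-9&1&3\\-9&3&1\end{bmatrix},\quad
D_1=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad
D_{2,3}=\begin{bmatrix}1&\pm\frac14\\\pm\frac14&1\end{bmatrix}.
\]
This describes one inhibitor and two activators. The matrix $A_0$ is (\ref{A0}) for $d=(2,1,1)$, $x=(1,3,3)/\sqrt3$ and $K=3$, and $\nu=(-1,1,1)$. One computes $y^TQA_0y=-(y_2-y_3)^2$, so (\ref{Klarge}) holds. For a unit vector $\xi$ and $z=\xi_2^2$, the lower right $2\times2$ block of $QD(\xi)+D(\xi)Q$ is positive definite, and
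\[
\det\big(QD(\xi)+D(\xi)Q\big)=2z(4+5z-5z^2)\ge0.
\]
Lemma \ref{surface} applies with $\beta=(0,\frac14,-\frac14)$. So for every small $\epsilon>0$, the system with reaction $A_0-\epsilon I$ and tensors $D_i+\epsilon I$ is contracting on every domain under Dirichlet conditions. Under no-flux conditions it is unstable on all large dilates of every smooth bounded planar domain.

\medskip
We next show that the exponent $m-1$ in Theorem \ref{main} cannot be increased. Let $\varrho(\omega)$ be the distance to the boundary of the domain, and let $S=\{\varrho<1\}$ be the boundary layer inside it.

\begin{theorem}\label{upper}
Suppose (\ref{dir}) holds and $\mu<0$. There are $\kappa,c,C>0$, depending only on $P$, the $D_i$, $\mu$ and $L$, with the following properties.
\begin{enumerate}
\item The difference $w$ of two solutions of (\ref{pde}), (\ref{bc}) satisfies
\[
\int_\Omega e^{2\kappa\varrho}|w(t)|^2\le Ce^{-ct}\int_\Omega e^{2\kappa\varrho}|w(0)|^2+C\int_0^te^{-c(t-s)}\int_S|w(s)|^2\,d\omega\,ds.
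\]
\item Let $A(\omega)$ be measurable, with $\|A\|\le L$ and $\mu_{2,P}(A)\le\mu$ everywhere. Each eigenfunction $w$ of $A-\cL$ whose eigenvalue has nonnegative real part satisfies $\int_\Omega e^{2\kappa\varrho}|w|^2\le C\int_S|w|^2$.
\item On $R\Omega$, $R\ge1$, such eigenvalues have total algebraic multiplicity at most $C_\Omega R^{m-1}$, where $C_\Omega$ depends also on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a weight that becomes diagonal at the boundary. Let $c_1=|\mu|\lambda_{\min}(Q)$ and $\alpha=c_1/(2L)$. For $0\le\kappa\le1$, put $g=e^{\kappa\varrho}$, $f=g\min(\varrho,1)$, and
\[
\langle w,z\rangle=\int_\Omega\big(f^2w^TQz+\alpha g^2w^Tz\big).
\]
Then $\langle w,w\rangle$ is comparable to $\int g^2|w|^2$, uniformly in $\Omega$. For $A$ as in 2,
\[
\langle w,Aw\rangle\le-\frac{c_1}2\int_\Omega g^2|w|^2+c_1\int_Sg^2|w|^2.
\]
For real $w$ in the domain of $\cL$,
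\[
\langle w,\cL w\rangle=\sum_{i,j}q_{ij}\int_\Omega\nabla(f^2w_i)^TD_j\nabla w_j+\alpha\sum_i\int_\Omega\nabla(g^2w_i)^TD_i\nabla w_i.
\]
We have $f\le g$, $|\nabla f|\le(\kappa+\mathbf 1_S)g$ and $|\nabla g|\le\kappa g$. The product rule therefore gives
\[
\langle w,\cL w\rangle\ge B(fw)+c\int_\Omega g^2|\nabla w|^2-C\int_\Omega(\kappa+\mathbf 1_S)\,g^2\big(|w||\nabla w|+|w|^2\big).
\]
Since $fw\in H_0^1$, (\ref{planch}) gives $B(fw)\ge0$. Apply Young's inequality, and note that $g\le e$ on $S$. For all sufficiently small $\kappa\geq0$ we obtain
\begin{equation}\label{garding}
\langle w,(A-\cL)w\rangle\le-c\int_\Omega g^2\big(|w|^2+|\nabla w|^2\big)+C\int_S|w|^2.
\end{equation}
Part 1 follows from Gronwall's inequality, with $A=\int_0^1J_F(v+sw,t)\,ds$. For part 2, apply (\ref{garding}) to the real and imaginary parts of $w$ and add. The left side of the sum is nonnegative.

For part 3 take $\kappa=0$.\footnote{The count uses the trace argument familiar from estimates of attractor dimension \cite{Temam}.} Rescaling a bounded extension operator for $H^1(\Omega)$ gives extensions $\tilde w$ from $R\Omega$ to $\R^m$ with $\|\nabla\tilde w\|^2\le C_\Omega(\|w\|^2+\|\nabla w\|^2)$ for all $R\ge1$. Consider the cubes of a grid of side $h\le1$ that meet $S$. If $\tilde w$ has mean zero on each of them, Poincar\'e's inequality gives $\int_S|w|^2\le h^2\|\nabla\tilde w\|^2$. Fix $h$ small, independently of $R$. Then (\ref{garding}) gives
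\[
\langle w,(A-\cL)w\rangle\le-c\langle w,w\rangle
\]
on a subspace of codimension at most $N\le C_\Omega R^{m-1}$. For all $w$, the left side is at most $C\langle w,w\rangle$.

Let $V$ be the real generalized eigenspace of a finite set of eigenvalues with nonnegative real parts, closed under conjugation. The trace of $A-\cL$ on $V$ is nonnegative. It equals the trace of the symmetric part on $V$ with respect to $\langle\cdot,\cdot\rangle$. All eigenvalues of that symmetric part are at most $C$, and all but at most $N$ are at most $-c$. Hence $\dim V\le(1+C/c)N$.
\end{proof}

By part 1, the steady states of Corollary \ref{steady} are also concentrated near the boundary.

The systems in Theorem \ref{main} satisfy (\ref{dir}) with little room to spare. It is natural to ask whether a fixed margin of safety would restore contraction for all weights.

\begin{definition}
Let $Q_t$ be $Q$ with its off-diagonal entries multiplied by $t$. For $\tau\geq1$, condition (\ref{dir}) holds \emph{with factor $\tau$} if $Q_tD(\xi)+D(\xi)Q_t>0$ for all $\xi\ne0$ and $|t|\le\tau$.
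\end{definition}

\begin{theorem}\label{margin}
Let $m\geq 2$ and $k\ge2$, and consider the no-flux problem.
\begin{enumerate}
\item If the graph of $Q$ has maximum degree at most $k$, and (\ref{dir}) holds with factor $2\sqrt k$, then the contraction estimate holds for every $F$ and $\Omega$.
\item If $1\le\tau<\sqrt k$, there are a weight $P$, a matrix $A$ with $\mu_{2,P}(A)<0$, and tensors for $k+1$ species, such that (\ref{dir}) holds with factor $\tau$ and $A-\cL$ has a positive eigenvalue on some smooth bounded convex domain.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $D_i[\xi]=\xi^TD_i\xi$. For part 1, a diagonal congruence lets us assume $q_{ii}=1$. The hypothesis says that the symmetric matrix with zero diagonal and off-diagonal entries
\[
q_{ij}\,\frac{D_i[\xi]+D_j[\xi]}{2\sqrt{D_i[\xi]D_j[\xi]}}
\]
has norm less than $1/(2\sqrt k)$. Each of its rows then has Euclidean length less than this, so
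\[
\sum_{j\ne i}q_{ij}^2D_j[\xi]\le\frac1kD_i[\xi].
\]
Given vectors $\xi_1,\dots,\xi_n$, let $a_i=D_i[\xi_i]^{1/2}$, and write $j\sim i$ for neighbors. By the Cauchy--Schwarz inequality,
\[
\sum_i\sum_{j\sim i}|q_{ij}\,\xi_i^TD_j\xi_j|\le\sum_i\sum_{j\sim i}|q_{ij}|D_j[\xi_i]^{1/2}a_j\le\frac1{\sqrt k}\sum_ia_i\Big(\sum_{j\sim i}a_j^2\Big)^{1/2}\le\sum_ia_i^2.
\]
This gives (\ref{block}) and proves 1.

For part 2, number the species $0,1,\dots,k$. Let $H(s)=(1+s)^2/(4s)$. For small $s>0$ set
\[
Q=I+q\sum_{i=1}^k(e_0e_i^T+e_ie_0^T),\qquad q^2=\frac1{kH(s)}.
\]
Since $kq^2<1$, $Q$ is positive definite. For $\Lambda=\diag(1,\lambda_1,\dots,\lambda_k)>0$, the Schur complement of the lower right $k\times k$ block of $Q_t\Lambda+\Lambda Q_t$ is
\begin{equation}\label{schur}
2\Big(1-t^2q^2\sum_{i=1}^kH(\lambda_i)\Big).
\end{equation}
Hence $d=(1,s,\dots,s)$ belongs to a critical pair. Its kernel vector has $x_1=\dots=x_k$, so (\ref{sums}) gives $\nu_i=1/(k(1-s))>0$ for $i\ge1$.

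Fix $\theta\in(\tau^2/k,1)$. Let $D_0=I$, and for $i\geq1$ and $\xi=(\xi_1,\dots,\xi_m)\in\R^m$ let
\[
D_i[\xi]=\theta s\,\xi_1^2+\sum_{1<l<m}\xi_l^2+(\xi_m-t_i\xi_1)^2,\qquad t_i=i\,s^{1/4}.
\]
For unit $\xi$ we have $\theta s(1-t_k)^2\le D_i[\xi]\le(1+t_k)^2$. For small $s$, at most one index has $D_i[\xi]<s^{3/4}$. Indeed, two such indices would force $|\xi_1|\le2s^{1/8}$, and then all coordinates of $\xi$ would be small. Thus, uniformly in unit $\xi$,
\[
\tau^2q^2\sum_{i=1}^kH(D_i[\xi])\le\frac{\tau^2}{k\theta}+o(1)\qquad(s\to0).
\]
Fix $s$ so that this is below $1$. By (\ref{schur}), (\ref{dir}) holds with factor $\tau$.

Take $K$ as in (\ref{Klarge}), $\sigma=0$, and $U=(0,\pi)\times(0,h)^{m-1}$. Let $\phi\in C_c^\infty(\R^m)$ equal $\cos\omega_1$ on $U$. This is a Neumann eigenfunction with eigenvalue $d_0=1$, so $N_0(U,\phi)=K\int_U\phi^2$. For $i\ge1$, test with $z=\cos(\omega_1+t_i\omega_m)$. Then $D_i[\nabla z]=\theta s\sin^2(\omega_1+t_i\omega_m)$, and
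\[
\liminf_{h\to0}\frac{N_i(U,\phi)}{\int_U\phi^2}\ge2K-(K-s)-\theta s>K.
\]
Since $\sum_i\nu_i=1$ and $\nu_i>0$ for $i\geq1$, (\ref{test}) holds for small $h$. By Remark \ref{robust} it also holds for some $\sigma>0$. Apply Lemma \ref{transfer} with $j=1$, $p_1=0$, and a smooth convex $\Omega\subset U$ close to $U$. The matrix $A=A_0-\sigma I$ has the required properties.
\end{proof}

We do not determine the best factor within the interval $[\sqrt k,2\sqrt k]$.

\section{Diffusive interconnection of ODEs}

The network theorem of \cite{Aminzare} uses one graph for all species. A discrete counterpart of anisotropy is to let each species have its own rates for hops of different lengths. Consider $N$ compartments with states $u^1,\dots,u^N\in\R^n$, and let $u_i=(u_i^1,\dots,u_i^N)^T$. We study
\begin{equation}\label{ode}
\dot u_i^p=F_i(u^p,t)-(L_iu_i)^p,\qquad L_i=\sum_{j=1}^3c_{ij}L^{(j)}.
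\end{equation}

\begin{assumption}
In (\ref{ode}), $F$ and $P$ are as before and $c_{ij}\ge0$. The compartments are arranged in one of two ways.
\begin{itemize}
\item In a \emph{ring}, $L^{(j)}=2I-Z^j-Z^{-j}$, where $Z$ is the cyclic shift on $\R^N$.
\item In an \emph{open chain}, $L^{(j)}$ is the symmetric matrix with $z^TL^{(j)}z=\sum_{p=1}^{N-j}(z_p-z_{p+j})^2$.
\end{itemize}
The contraction estimate now refers to $\|u\|_{2,P}^2=\sum_p|Pu^p|^2$.
\end{assumption}

The analogue of (\ref{dir}) is
\begin{equation}\label{dirode}
QD(\xi)+D(\xi)Q>0\quad(0<\xi<2\pi),\qquad D(\xi)=\diag\Big(\sum_{j=1}^3c_{ij}(2-2\cos j\xi)\Big)_{i=1}^n.
\end{equation}
In this setting even two species can be unstable.

\begin{theorem}\label{chain}
\begin{enumerate}
\item Condition (\ref{dirode}) implies the contraction estimate on every ring. If $P$ is diagonal, the estimate also holds on every open chain.
\item If $P$ is not diagonal, there are rates $c_{ij}$ satisfying (\ref{dirode}), and a matrix $A$ with $\mu_{2,P}(A)<0$, such that (\ref{ode}) with $F(u)=Au$ has an exponentially growing solution on every sufficiently long open chain.
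\end{enumerate}
\end{theorem}

\begin{proof}
As in Lemma \ref{energy}, the estimate follows if $\sum_{i,l}q_{il}w_i^TL_lw_l\ge0$. On a ring this follows from (\ref{dirode}) by the discrete Fourier transform. For diagonal $Q$ it follows from $L_i\ge0$. This proves 1.

For 2, restrict as before to a component of the graph of $Q$ with at least two vertices. Take a critical pair from Lemma \ref{cone}. Fix $0<\eta<\min_id_i$, and let
\[
L_i=d_iL^{(1)}+\eta W,\qquad W=L^{(3)}+2L^{(2)}-L^{(1)}.
\]
All rates are positive, and
\[
QD(\xi)+D(\xi)Q=(2-2\cos\xi)M(d)+16\eta(1+\cos\xi)\sin^2\!\xi\;Q\ge0.
\]
On an open chain with $N\ge\ell+3$, let $\phi_p=(-1)^p\chi_p$, where $\chi_p=\max(1-p/\ell,0)$. The identity $(a+b)^2=2a^2+2b^2-(a-b)^2$ gives
\[
\phi^TL^{(j)}\phi=4|\phi|^2-2j+O(1/\ell)\quad(j=1,3),
\]
while $\phi^TL^{(2)}\phi=O(1/\ell)$. Fix $\ell$ so that $\phi^TW\phi\le-3$.

Define $A_0$ and $T(\sigma)$ as in Section 2, with $L_i$ in place of $\cL_i$. The $L_i$ are bounded uniformly in $N$. Expanding the resolvents and using (\ref{sums}), we get
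\[
K\big(T(0)-I\big)=\sum_i\nu_i(d_iI-L_i)+O(1/K)=-\eta W+O(1/K),
\]
uniformly in $N$. Fix $K$ satisfying (\ref{Klarge}) and so large that $\phi^T(T(0)-I)\phi\ge\eta/K$ for all $N\ge\ell+3$.

Now add $\epsilon L^{(1)}$ to each $L_i$, which makes (\ref{dirode}) strict. For small $\epsilon>0$, independent of $N$, we still have $\phi^TT(\epsilon)\phi>|\phi|^2$. The last paragraph of the proof of Lemma \ref{transfer} then shows that the chain with reaction $A_0$ has a real eigenvalue greater than $\epsilon$. Taking $A=A_0-\epsilon I$ proves 2.
\end{proof}

\end{document}
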